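# Beyond Uniform Convergence: The Strong Minty Condition Passes from Population to Sample for Every Lipschitz Link

Claude

*Autonomous unpublished manuscript*

## Abstract

The variational inequality (VI) estimator of a generalized linear model (GLM) is a zero of an empirical vector field. Its guarantees for non-monotone links assume that this random field satisfies a strong Minty condition at its own zero. We ask whether this follows from the same condition on the population field. Uniform convergence of Jacobians cannot settle the question. We construct a Lipschitz link for which the population condition holds, yet at every sample size the empirical Jacobian is negative definite on an open dense set of parameters, and an open dense set of response vectors gives several zeros. Nevertheless, the answer is positive. For every Lipschitz link, for sub-Gaussian covariates with a density, and for responses including Gaussian, Bernoulli and Poisson, the empirical field has a unique zero and satisfies the strong Minty condition with high probability. The required sample size is linear in the dimension, which is optimal, and does not depend on how fast the link oscillates. The result extends to general Lipschitz estimating equations, where an anti-concentration condition replaces all continuity assumptions on the Jacobian.

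## 1 Introduction

A GLM can be fitted without a likelihood by requiring the residuals to be orthogonal to the covariates. The resulting equation is a variational inequality, and it can be solved by an iteration that never differentiates the link [11, 12]. When the link is increasing, every observation contributes a monotone vector field, so the empirical problem has the same structure as the population problem.

Zhu, Lee and Xie [23] extended this approach to links that are only Lipschitz and need not be monotone. They replace monotonicity by the strong Minty condition, which compares each parameter with the solution alone. They assume this condition twice, once for the population field and once for the empirical field. The first assumption is a property of the model. The second is a random event, centered at the estimator, and it already asserts that the estimator exists and is unique.

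In this paper we determine when the first assumption implies the second. The difficulty is that the estimator depends on the data. For a rough link, every neighborhood of the truth can contain parameters at which all observations have negative slope. One must show that the estimator avoids these parameters, and that they cause no harm at any distance from it.

**Contributions.** We show that sampling can destroy monotonicity on every open set while the population field remains well behaved (Section 3). We then prove that the strong Minty condition survives sampling for every Lipschitz link once $N\ge Cp$, where $N$ is the sample size and $p$ the number of parameters (Section 4). The estimating equation is neither smoothed nor randomly perturbed. This result follows from a theorem on general Lipschitz estimating equations (Section 5): although no uniform law holds for their difference quotients, one does hold for all difference quotients based at the estimator.

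## 2 Background and Problem Setup

Let $(x^i,y^i)_{i\le N}$ be i.i.d. copies of $(x,y)\in\mathbb R^d\times\mathbb R$, and let $f=g^{-1}$ be the inverse link. With an intercept we put $\tilde x=(1,x)$, $\beta=(\beta_0,b)$ and $p=d+1$. Without one we put $\tilde x=x$, $\beta=b$, $\beta_0=0$ and $p=d$. Our results cover both cases. Further notation is in Appendix A.

**The VI estimator.** The population and empirical fields are
$$
V(\beta)=\mathbb E\big[(f(\tilde x^\top\beta)-y)\tilde x\big],\qquad 
V_N(\beta)=\frac1N\sum_{i=1}^N\big(f(\tilde x^{i\top}\beta)-y^i\big)\tilde x^i .
$$
The target $\beta^\star$ is a zero of $V$, and the estimator $\hat\beta_N$ is a zero of $V_N$. The conditional mean need not be correctly specified. We write $z^\star=\tilde x^\top\beta^\star$ and $\hat\Sigma_N=N^{-1}\sum_i\tilde x^i\tilde x^{i\top}$.

**The two Minty conditions.** Let $\Theta\subseteq\mathbb R^p$ be a neighborhood of $\beta^\star$. The choice in [23, Assumption 4.1(iv)] is $\Theta=\mathbb R^p$. Allowing smaller sets also covers bounded links. We ask whether
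$$
\langle V(\beta),\beta-\beta^\star\rangle\ge\mu\|\beta-\beta^\star\|^2\qquad\text{for all }\beta\in\Theta \tag{PM}
$$
implies, with high probability, that $V_N$ has a zero $\hat\beta_N\in\Theta$ with
$$
\langle V_N(\beta),\beta-\hat\beta_N\rangle\ge\frac\mu2\|\beta-\hat\beta_N\|^2\qquad\text{for all }\beta\in\Theta. \tag{EM}
$$

**Relation to prior work.** Appendix C of [23] gives deterministic sufficient conditions for (EM), including one based on the worst secant slope at each fitted predictor. It does not derive (EM) from (PM).

The classical route to uniqueness is uniform convergence of the Jacobian [9]. Mei, Bai and Montanari [14] made it quantitative for gradient fields. They require $N\gtrsim p\log p$ and a Jacobian whose Lipschitz constant is polynomial in $p$, and they also treat saddle points. For merely Lipschitz random functions, Tian and Royset showed that uniform laws for derivatives fail [19], and recovered them under additional structural hypotheses [20]. Proposition 3.1 shows that such laws already fail for GLMs. Related negative results for nonsmooth risks appear in [22]. Uniqueness of a global minimizer [6] does not exclude other zeros of its gradient.

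A second route counts zeros by the Kac–Rice formula, as in work on densities of M-estimators [17, 2] and on random landscapes [10, 3]. In the proportional regime, Montanari and Saeed [15] show that all local minimizers have the same asymptotic properties once $N/p$ exceeds an explicit constant. They assume Gaussian covariates and Lipschitz third derivatives of the loss, and they expect but do not prove uniqueness. Under our hypotheses we obtain exact uniqueness and (EM) at linear sample size, with non-Gaussian covariates and no continuity of the Jacobian. Our constant is not explicit.

Our proof borrows three devices: pointwise Lipschitz bounds through maximal functions [1], the splitting of a law into a smooth part and a remainder [16], and dimension-free density bounds for sums [5].

## 3 From Monotonicity to the Minty Condition

We first show what sampling does not preserve.

**A smooth oscillating link.** Consider $f(z)=z+\sin2z$, the example of [23], with $x\sim\mathcal N(0,I_d)$ and no intercept. Gaussian integration by parts gives
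$$\mathbb E[f(x^\top\beta)x]=(1+2e^{-2r^2})\beta,\qquad r=\|\beta\|.$$
The eigenvalues of $\nabla V$ are $1+2e^{-2r^2}$ and $1+2(1-4r^2)e^{-2r^2}$. Hence $V$ is strongly monotone on $\mathbb R^d$ with modulus $1-4e^{-3/2}>0.1$.

In contrast, the numbers $x^1_1,\dots,x^N_1$ are almost surely rationally independent. By Kronecker's theorem, some $\lambda$ makes $f'(\lambda x_1^i)<0$ for all $i$. Thus $V_N$ is almost surely non-monotone for every $N$.

**A rough link.** The same failure can occur everywhere.

**Proposition 3.1 (Loss of monotonicity).** *There is a $1$-Lipschitz link $f$ with the following properties in every dimension. Let $x\sim\mathcal N(0,I_d)$ and $\beta^\star=(0,e_1)$, and let $y-f(z^\star)$ be uniform on $[-1,1]$ and independent of $x$.*

*(a) Condition (PM) holds on $\mathbb R^p$ with $\mu=1/2$.*

*(b) For every $N$ and all covariates with $\hat\Sigma_N\succ0$, we have $\nabla V_N=-\hat\Sigma_N$ on an open dense subset of $\mathbb R^p$.*

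*(c) For those covariates, $V_N$ has at least two zeros for an open dense set of response vectors $(y^1,\dots,y^N)\in\mathbb R^N$.*

In this model (EM) is never stable under small perturbations of the responses. Theorem 4.3 shows that it nevertheless fails with only exponentially small probability.

**Discrete covariates.** Some continuity of the design is needed. Let $x$ be uniform on $\{-1,1\}$, let $\beta^\star=(0,1)$, keep the uniform noise, and put
$$f(z)=z+h(z-1),\qquad h(t)=\tfrac t2\sin(20\log|t|)\,\mathbf 1\{0<|t|\le1\}.$$
This link is Lipschitz, and its secants from $\pm1$ have slope at least $1/2$. So (PM) holds on $\mathbb R^2$ with $\mu=1/2$.

The empirical equations are $f(\beta_0\pm b)=\bar y_\pm$, where $\bar y_\pm$ are the two group means. With probability tending to one, $v=\bar y_+-1$ satisfies $0<|v|\le1/2$. As $t$ moves from $2v/3$ to $2v$, the phase of $h$ changes by $20\log3>6\pi$. Hence $t+h(t)=v$ has several solutions, and (EM) fails with probability tending to one.

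## 4 Guarantees for the Empirical VI Operator

We use one constant $K\ge2$ and one nondecreasing function $\omega$ with $\omega(s)\to0$ as $s\downarrow0$.

**Assumption 4.1.**

(i) The link $f$ is $K$-Lipschitz, $|f(0)|\le K$, $\|\beta^\star\|\le K$ and $\|b^\star\|\ge1/K$.

(ii) Condition (PM) holds with $\mu\ge1/K$ on a set $\Theta\supseteq B(\beta^\star,1/K)$.

(iii) We have $\|\tilde x\|_{\psi_2}\le K$, and $x$ has a density $\nu$ with $\mathbb P(\nu(x)>M^d)\le\omega(1/M)$ for all $M>0$. For each subspace $E$ of dimension one or two, the density $\nu_E$ of the projection of $x$ onto $E$ satisfies
$$\int_E|\nu_E(u+h)-\nu_E(u)|\,du\le\omega(\|h\|),\qquad h\in E.$$

(iv) The residual $\xi=f(z^\star)-y$ satisfies $\mathbb E\xi^4\le K$, and one of the following holds.

- *Continuous response:* given $x$, the response has a density bounded by $K$.
- *Discrete response:* $\alpha(x)=\min\{\mathbb P(y=0\mid x),\mathbb P(y=1\mid x)\}$ satisfies $\mathbb P(\alpha(x)<s)\le\omega(s)$ for all $s>0$.

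**Remark 4.2 (Scope).** In a fixed dimension, every sub-Gaussian law with a density satisfies (iii) for some $(K,\omega)$, because translation is continuous in $L^1$. The role of $\omega$ is to make the constants uniform in $d$. A single pair $(K,\omega)$ works in all dimensions for the standard Gaussian law and for the uniform law on $[-1,1]^d$. The same is true for isotropic log-concave laws with bounded $\psi_2$ norm, whose densities are at most $C^d$ [13]. Condition (iv) covers Gaussian responses, Bernoulli responses with $0<f<1$, and Poisson responses with $f>0$.

Throughout, $\tau_N=0$ if $|\xi|\le K$ almost surely, and $\tau_N=C/N$ otherwise.

### 4.1 The empirical Minty condition

**Theorem 4.3 (From population to sample).** *Suppose that Assumption 4.1 holds. There are constants $C,c,L>0$, depending only on $(K,\omega)$, such that for $N\ge Cp$ the following holds with probability at least $1-Ce^{-cN}-\tau_N$. The field $V_N$ is $L$-Lipschitz, has exactly one zero $\hat\beta_N$ in $\Theta$, and satisfies (EM).*

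The order of the sample size is optimal, since $V_N$ is constant along a line when $N<p$. The constants involve no modulus of continuity of $f'$ and no bound on its number of kinks or sign changes.

In particular, consider the bounded setting of [23] with $b^\star\ne0$, covariates that have a density, and a response as in (iv). The empirical half of their Assumption 4.1(iv) then follows from the population half, with modulus $\mu/2$, outside an event of exponentially small probability.

### 4.2 Consequences for computation and inference

**Corollary 4.4.** *Suppose that Assumption 4.1 holds.*

*(a) On the event of Theorem 4.3, $\|\hat\beta_N-\beta^\star\|\le2\|V_N(\beta^\star)\|/\mu$, where $\mathbb E\|V_N(\beta^\star)\|^2\le Cp/N$. If $\Theta=\mathbb R^p$, then from every starting point the iteration $\beta^{t+1}=\beta^t-\frac{\mu}{2L^2}V_N(\beta^t)$ satisfies*
$$\|\beta^t-\hat\beta_N\|^2\le\Big(1-\frac{\mu^2}{4L^2}\Big)^t\|\beta^0-\hat\beta_N\|^2 .$$

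*(b) Fix the model and let $N\to\infty$. Let $h_N\neq0$ be any step, possibly data dependent, that tends to zero in probability. The matrix with columns $V_N(\hat\beta_N+h_Ne_j)/h_N$ converges in probability to $\nabla V(\beta^\star)$.*

Part (b) estimates the Jacobian in the sandwich covariance of [23], with no lower bound on the step.

## 5 Extension to General Estimating Equations

The main argument does not use the single-index structure. Let $Z_1,\dots,Z_N$ be i.i.d. copies of $Z$, and let $\mathcal B=B(\beta^\star,\rho)$ with $1/K\le\rho\le K$. Let $V_Z:\mathcal B\to\mathbb R^p$ be a jointly measurable random field that is Lipschitz in $\beta$ with an integrable Lipschitz constant. It need not be a gradient. Put $V=\mathbb EV_Z$ and $V_N=N^{-1}\sum_iV_{Z_i}$.

**Assumption 5.1.**

(i) $V(\beta^\star)=0$, and $V$ is $\mu$-strongly monotone on $\mathcal B$ with $\mu\ge1/K$.

(ii) For almost every $\beta\in\mathcal B$ and all unit vectors $v,w$, we have $\|w^\top\nabla V_Z(\beta)v\|_{\psi_1}\le K$.

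(iii) $V_Z(\beta^\star)=\xi X$, where the scalar $\xi$ and the vector $X$ are functions of $Z$ with $\mathbb E\xi^4\le K$ and $\|X\|_{\psi_2}\le K$.

(iv) There is an integer $k\le K$ with the following property. For each $\beta\in\mathcal B$ there is an event $\mathcal G_\beta$, determined by $Z_1,\dots,Z_k$ and of probability at least $1/K$, on which $|\xi_1|,\dots,|\xi_k|\le K$. Given $\mathcal G_\beta$, the law $Q_\beta$ of $\sum_{i\le k}V_{Z_i}(\beta)$ has a density bounded by $K^p$, and $|\hat Q_\beta(t)|\le1-1/K$ for $\|t\|\ge1$.

Conditions (ii)–(iv) each concern one parameter value at a time. There is no entropy condition.

**Theorem 5.2 (Uniform law at the estimator).** *Suppose that Assumption 5.1 holds. There are $C,c>0$, depending only on $K$, with the following property. Let $0<\epsilon\le\min\{1,\mu/2\}$ and $N\ge Cp\,\epsilon^{-2}\log(2/\epsilon)$. With probability at least $1-Ce^{-c\epsilon^2N}-\tau_N$, the field $V_N$ has a zero $\hat\beta_N\in\mathcal B$ such that*
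$$
\big\|V_N(\beta)-\big(V(\beta)-V(\hat\beta_N)\big)\big\|\le\epsilon\|\beta-\hat\beta_N\|\qquad\text{for all }\beta\in\mathcal B. \tag{1}
$$
*In particular, $\hat\beta_N$ is the only zero in $\mathcal B$, and $V_N$ satisfies the strong Minty condition on $\mathcal B$ with modulus $\mu-\epsilon$.*

**Remark 5.3 (Sharpness).** For linear regression with standard Gaussian covariates, (1) says that $\|\hat\Sigma_N-I\|\le\epsilon$, which requires $N\gtrsim p/\epsilon^2$. The sample size is therefore optimal up to the factor $\log(2/\epsilon)$.

Condition (iv) cannot be dropped, as a variant of the random-bit construction of [19] shows. On $[-1,1]$, put
$$V_Z(\beta)=\beta\big(1+2\sigma_{\lfloor u\rfloor}|\sin\pi u|\big),\qquad u=\log_2(1/|\beta|),$$
where the $\sigma_j$ are independent random signs. Then (i)–(iii) hold. Almost surely there are infinitely many $j$ at which all $N$ observations have sign $-1$, so $V_N$ has infinitely many zeros.

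**Remark 5.4 (Idea of the proof).** A Kac–Rice upper bound on the number of zeros is not available, because $V_N(\beta)$ may have no density. With a clipped link and count data, for instance, its intercept coordinate has atoms.

We instead count only the zeros that satisfy (1). There is at most one, so a *lower* bound on their expected number suffices, and in a lower bound the singular part of the law can be discarded. A maximal inequality shows that the parameters with a bad difference quotient have exponentially small expected volume. Fourier analysis then compares our count with a smoothed signed count, which is evaluated by Brouwer degree.

## 6 Discussion

For non-monotone Lipschitz links, the strong Minty condition and strong monotonicity behave differently under sampling. The first passes to the sample with a number of observations proportional to the dimension. The second can fail on every open set at every sample size. This gives a statistical reason for basing the theory of VI estimation on the Minty condition.

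Two questions remain open. We have not tracked how the constant in Theorem 4.3 depends on $\mu$, and the best threshold for $N/p$ is unknown. Also, the features of a generalized additive model have no joint density, so Theorem 4.3 does not cover them, and Assumption 5.1 would have to be checked directly.

## A Notation and Standard Facts

We write $\|\cdot\|$ for the Euclidean or operator norm, $|A|$ for Lebesgue measure, and $B(a,r)$ for a closed ball. In $\mathbb R^p$ we have $|B(a,r)|\le(Cr^2/p)^{p/2}$. The Orlicz norms are $\|W\|_{\psi_j}=\inf\{s:\mathbb E\exp(|W/s|^j)\le2\}$, with a supremum over unit directions for vectors. The Fourier transform is $\hat Q(t)=\int e^{i\langle t,s\rangle}Q(ds)$. Derivatives are set to zero where they do not exist.

Positive constants $C,c$ may change from line to line. They depend only on $K$, and in Appendix D also on $\omega$. We use four standard facts.

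**(F1) Matrix concentration.** Let $A_1,\dots,A_n$ be i.i.d. $p\times p$ matrices with $\|w^\top A_iv\|_{\psi_1}\le C$ for all unit $v,w$. Put $\Delta=\|n^{-1}\sum_i(A_i-\mathbb EA_i)\|$. Bernstein's inequality and a $1/4$-net [21] give, for $u\geq0$ and $q\ge p$,
$$\mathbb P\Big(\Delta>C\sqrt{\tfrac{p+u}n}+C\tfrac{p+u}n\Big)\le2e^{-u},\qquad (\mathbb E\Delta^q)^{1/q}\le C\Big(\sqrt{\tfrac qn}+\tfrac qn\Big).$$
In particular, for $n\ge p$ the empirical second-moment matrix of sub-Gaussian vectors has norm at most $C$ with probability at least $1-2e^{-n}$.

**(F2) Maximal inequality.** The centered Hardy–Littlewood maximal operator $\mathcal M$ has norm at most $C^p$ on $L^2(\mathbb R^p)$ [18, Chapter I].

**(F3) Area and degree formulas.** Let $S:\mathcal B\to\mathbb R^p$ be Lipschitz, let $A\subseteq\mathcal B$ be Borel, and let $\phi$ be bounded and Borel. Then
$$\int_A\phi(S)\,|\det\nabla S|=\int\phi(s)\,\#(A\cap S^{-1}(s))\,ds,\qquad \int_{\mathcal B}\phi(S)\det\nabla S=\int\phi(s)\deg(S,\mathcal B,s)\,ds.$$
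Moreover, the set where $\nabla S$ exists and is invertible is a countable union of Borel sets on each of which $S$ is injective. See [7, §3.2] and [8, Chapter 5].

**(F4) Densities of sums.** If a probability law $Q$ on $\mathbb R^p$ has a density bounded by $K^p$, and $m\ge2$, then
$$(2\pi)^{-p}\int|\hat Q(t)|^m\,dt\le(e/m)^{p/2}K^p .$$
The right side therefore bounds the density of $Q^{*m}$, as in [5]. To see the inequality, put $m'=m/(m-1)$. The sharp Hausdorff–Young inequality [4] bounds the left side by $((m')^{m-1}/m)^{p/2}\|Q\|_{m'}^m$. Finally $(m')^{m-1}\le e$ and $\|Q\|_{m'}^m\le\|Q\|_\infty$.

## B Proofs for Section 3

### Proof of Proposition 3.1

Let $U\subset\mathbb R$ be an open dense set of small measure, and put $f(z)=\int_0^z(1-2\cdot\mathbf 1_U)$.

(a) Every secant of $f$ from $z$ has slope at least $1-4\mathcal M\mathbf 1_U(z)$. The density of $z^\star$ is at most one, so (F2) gives $\mathbb E[\mathcal M\mathbf 1_U(z^\star)^2]\le C|U|$. Also $\mathbb E(u^\top\tilde x)^2=\|u\|^2$ and $\mathbb E(u^\top\tilde x)^4\le3\|u\|^4$. By Cauchy–Schwarz,
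$$\langle V(\beta^\star+u),u\rangle\ge\mathbb E\big[(1-4\mathcal M\mathbf 1_U(z^\star))(u^\top\tilde x)^2\big]\ge(1-C|U|^{1/2})\|u\|^2 .$$
Here $C$ is absolute, so we can fix $U$ to make the last factor at least $1/2$.

(b) The set $O=\{\beta:\tilde x^{i\top}\beta\in U\text{ for all }i\}$ is a finite intersection of open dense sets. On it, $\nabla V_N=-\hat\Sigma_N$.

(c) Write $V_N=T-N^{-1}\sum_iy^i\tilde x^i$, where $T$ does not depend on the responses. The field $V_N$ is the gradient of
$$\frac1N\sum_i\Big(\int_0^{\tilde x^{i\top}\beta}f-y^i\tilde x^{i\top}\beta\Big).$$
This function is coercive because $|f(z)-z|\le2|U|$. Its global minimizer is a zero of $V_N$, and by (b) it lies outside $O$.

The linear map $(y^i)\mapsto N^{-1}\sum_iy^i\tilde x^i$ is onto, so $T$ is onto. By continuity $T(O)$ is dense, and it is open because $\nabla T$ is invertible on $O$. The response vectors mapped into $T(O)$ thus form an open dense set. Each of them gives a second zero, in $O$. ∎

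## C Proofs for Section 5

We treat Section 5 first because Theorem 4.3 depends on it. By the theorems of Rademacher and Fubini, for almost every $\beta$ the field $V_Z$ is almost surely differentiable at $\beta$. At such points $\nabla V(\beta)=\mathbb E\nabla V_Z(\beta)$ by dominated convergence, so $\|\nabla V(\beta)\|\le C$.

For a sample of size $n$, put $G_n=V_n-V$ and
$$D_n(\beta)=\sup_{\beta'\in\mathcal B\setminus\{\beta\}}\frac{\|G_n(\beta')-G_n(\beta)\|}{\|\beta'-\beta\|}.$$

**Lemma C.1 (Difference quotients at a typical point).** *For $2p\le q\le n$,*
$$\frac1{|\mathcal B|}\int_{\mathcal B}\mathbb E\,D_n(\beta)^{2q}\,d\beta\le\Big(\frac{Cq}n\Big)^q,\qquad \mathbb E\sup_{\beta\in\mathcal B}\|G_n(\beta)-G_n(\beta^\star)\|^{2q}\le\Big(\frac{Cq}n\Big)^q .$$

*Proof.* We first prove Morrey's inequality with a dimension-free constant. Let $W\subseteq\mathcal B$ be a convex body, let $a\in W$, and put $I_W=(|W|^{-1}\int_W\|\nabla G_n\|^q)^{1/q}$. For $0<t\le1$, the set $a+t(W-a)$ lies in $W$ and has volume $t^p|W|$. By Hölder's inequality, the average of $\|\nabla G_n\|$ over it is at most $t^{-p/q}I_W$. Integrating along segments from $a$ gives
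$$\frac1{|W|}\int_W\|G_n(w)-G_n(a)\|\,dw\le\operatorname{diam}(W)\,I_W\int_0^1t^{-p/q}\,dt\le2\operatorname{diam}(W)\,I_W .$$
Hence $\|G_n(a)-G_n(a')\|\le4\operatorname{diam}(W)I_W$ for all $a,a'\in W$. Taking $W=\mathcal B$ and using Jensen's inequality and (F1) proves the second bound.

For the first, take $W=\mathcal B\cap B(\beta,r)$ with $r=\|\beta'-\beta\|$. It contains the image of $\mathcal B$ under the homothety with center $\beta$ and ratio $r/(2\rho)$, which is a ball of radius $r/2$. Therefore
$$D_n(\beta)^q\le8^q2^p\,\mathcal M\big(\|\nabla G_n\|^q\mathbf 1_{\mathcal B}\big)(\beta).$$
By (F2), $\int_{\mathcal B}D_n^{2q}\le C^q\int_{\mathcal B}\|\nabla G_n\|^{2q}$. Take expectations and apply (F1). ∎

The next lemma isolates the large residuals, so that they do not interfere with the smoothing argument below.

**Lemma C.2 (Large residuals).** *Fix $\eta>0$, and allow the constants to depend on $\eta$. There are constants $T\ge K$ and $\delta>0$ such that the event*
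$$\mathcal H=\Big\{N^{-1}\sum_i\xi_i^2\mathbf 1\{|\xi_i|>T\}\le\delta^2\Big\}$$
*satisfies $\mathbb P(\mathcal H^c)\le\tau_N$. Moreover, $\mathbb P(\mathcal H,\ \|V_N(\beta^\star)\|>\eta)\le Ce^{-cN}$ for $N\ge Cp$.*

*Proof.* Given $\delta$, choose $T\ge K$ with $K/T^2\le\delta^2/2$. The summands defining $\mathcal H$ have mean at most $\delta^2/2$ and variance at most $K$, and they vanish if $|\xi|\le K$. Chebyshev's inequality gives the first claim.

Split $V_N(\beta^\star)=a_N+a_N'$, where $a_N$ collects the terms with $|\xi_i|>T$. By Cauchy–Schwarz and (F1), $\|a_N\|\le C\delta$ on $\mathcal H$, except with probability $2e^{-N}$. Likewise $\|\mathbb Ea_N'\|=\|\mathbb Ea_N\|\le C\delta$. The vector $a_N'$ is an average of i.i.d. vectors with $\psi_2$ norm at most $KT$. A net argument gives $\|a_N'-\mathbb Ea_N'\|\le\delta$, except with probability $2\cdot5^pe^{-c\delta^2N/T^2}$. Take $\delta$ to be a small multiple of $\eta$. ∎

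### Proof of Theorem 5.2

Put $S=NV_N$, $J=\det\nabla S$ and $\mathcal R=\{\beta\in\mathcal B:D_N(\beta)\le\epsilon\}$. The set $\mathcal R$ is compact. Our goal is the event $0\in S(\mathcal R)$, which is measurable because it is a closed condition on $V_N$ in the uniform norm.

We write $\Lambda$ for any quantity of the form $(CN/p)^p$. We will repeatedly use
$$|\mathcal B|\le(C/p)^{p/2},\qquad(\mathbb EJ(\beta)^2)^{1/2}\le(CN)^p\quad\text{for almost every }\beta, \tag{2}$$
where the second bound follows from (F1).

**Step 1: Reduction to a lower bound.** For $\beta\in\mathcal R$ and $\beta'\in\mathcal B$,
$$\langle V_N(\beta')-V_N(\beta),\beta'-\beta\rangle\ge(\mu-\epsilon)\|\beta'-\beta\|^2 .$$
This gives the last sentence of the theorem. It also shows that $S$ is injective on $\mathcal R$. At almost every point of $\mathcal R$, the symmetric part of $\nabla S$ is positive definite, so $J>0$.

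Let $\phi$ be a smooth probability density supported in $B(0,r)$, where $r\le1$. By (F3),
$$\mathbb E\int_{\mathcal R}J\,\phi(S)\,d\beta=\mathbb E\int_{S(\mathcal R)}\phi\le\mathbb P\big(S(\mathcal R)\cap B(0,r)\ne\emptyset\big). \tag{3}$$
By compactness, the right side decreases to $\mathbb P(0\in S(\mathcal R))$ as $r\downarrow0$. It suffices to bound the left side from below, uniformly in $\phi$.

**Step 2: A kernel.** Define $\kappa$ by $\hat\kappa(t)=\mathbb P(\|t+\zeta/\sqrt N\|\le2)$, where $\zeta\sim\mathcal N(0,I_p)$. Thus $\hat\kappa$ is the convolution of $\mathbf 1_{B(0,2)}$ with a Gaussian density, and $0\le\hat\kappa\le1$. For $N\ge4p$, Gaussian concentration and Fourier inversion give
$$1-\hat\kappa(t)\le e^{-N/8}\quad(\|t\|\le1),\qquad|\kappa(s)|\le(C/p)^{p/2}e^{-\|s\|^2/(2N)} .$$
Put $\psi=\kappa*\phi$. Then
$$\|\psi\|_\infty\le(C/p)^{p/2},\qquad\int\psi\ge1-e^{-N/8},\qquad|\psi(s)|\le(C/p)^{p/2}e^{-\|s\|^2/(8N)}\quad(\|s\|\ge2). \tag{4}$$

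**Step 3: Replacing $\phi$ by $\psi$.** Let $\mathcal H$ be the event of Lemma C.2 for $\eta=1/(4K^2)$. Fix $\beta$ outside the null sets above, and write $Q=Q_\beta$.

Split the sample into two halves, each of size at least $N/3$. In each half form $\lfloor N/(3k)\rfloor$ disjoint blocks of $k$ observations. Call a block *active* if it satisfies $\mathcal G_\beta$. Put $m=\lfloor N/(16K^2)\rfloor$, so that $m\ge2p$. Let $\mathcal A$ be the event that each half has at least $2m$ active blocks. Chernoff's bound gives $\mathbb P(\mathcal A^c)\le2e^{-cN}$.

Given which blocks are active, and given all observations outside them, the active blocks are independent. Each contributes a term with law $Q$ to $S(\beta)$. The event $\mathcal H$ is determined by this conditioning, since $|\xi_i|\le K\le T$ in every active block.

Since $J\ge0$ on $\mathcal R$, we have
$$\mathbb E[\mathbf 1_{\beta\in\mathcal R}J\phi(S)]\ge\mathbb E[\mathbf 1_{\beta\in\mathcal R}\mathbf 1_{\mathcal A\cap\mathcal H}J\phi(S)]\ge\mathbb E[\mathbf 1_{\mathcal H}J\psi(S)]-E_1-E_2-E_3, \tag{5}$$
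where
$$E_1=\mathbb E[\mathbf 1_{\beta\notin\mathcal R}\mathbf 1_{\mathcal A}|J|\phi(S)],\quad E_2=\big|\mathbb E[\mathbf 1_{\mathcal A\cap\mathcal H}J\,(\phi-\psi)(S)]\big|,\quad E_3=\|\psi\|_\infty\mathbb E[\mathbf 1_{\mathcal A^c}|J|].$$
We bound each error by a measurable function of $\beta$, so $\mathcal G_\beta$ need not depend measurably on $\beta$.

*The error $E_1$.* Let $D^{(1)},D^{(2)}$ be the quantities $D_n(\beta)$ for the two halves. Since $G_N$ is a convex combination of their error fields, $D_N\le\max_jD^{(j)}$. Also $|J|\le N^p(C+D_N)^p$. For $q\geq 2p$, this gives
$$\mathbf 1_{\beta\notin\mathcal R}|J|\le(CN)^p\sum_{j=1}^2(D^{(j)}/\epsilon)^{2q}.$$
Condition on half $j$ and on which blocks are active. On $\mathcal A$, the active blocks of the other half give $S(\beta)$ a conditional density at most $(C/p)^{p/2}$, by (F4). Since $\int\phi=1$,
$$E_1\le(CN)^p(C/p)^{p/2}\sum_{j=1}^2\mathbb E(D^{(j)}/\epsilon)^{2q}.$$
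Take $q=c\epsilon^2N$ with $c$ small. Our assumption on $N$ ensures $q\ge2p$. By Lemma C.1 and (2), the integral of this bound over $\mathcal B$ is at most $\Lambda e^{-c\epsilon^2N}$.

*The error $E_2$.* Let $A_i=\nabla V_{Z_i}(\beta)$. The polynomial $\det(\sum_iu_iA_i)$ has degree $p$ in $(u_1,\dots,u_N)$. Group its monomials by the set $I$ of variables they contain, and set all $u_i=1$. This gives
$$J=\sum_{|I|\le p}J_I,\qquad J_I=\sum_{I'\subseteq I}(-1)^{|I\setminus I'|}\det\sum_{i\in I'}A_i .$$
By (F1), each determinant on the right has expected absolute value at most $(Cp)^p$. Hence
$$\sum_I\mathbb E|J_I|\le(eN/p)^p\,2^p(Cp)^p\le(CN)^p.$$

The term $J_I$ involves at most $p$ observations. On $\mathcal A$, at least $2m$ active blocks avoid $I$. Integrating out these blocks first yields
$$\big|\mathbb E[\mathbf 1_{\mathcal A\cap\mathcal H}J\,e^{i\langle t,S\rangle}]\big|\le(CN)^p|\hat Q(t)|^{2m}.$$
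Next, $(1-\hat\kappa(t))|\hat Q(t)|^m\le e^{-cN}$ for every $t$. This follows from Step 2 when $\|t\|\le1$, and from Assumption 5.1(iv) otherwise. Fourier inversion, $|\hat\phi|\le1$ and (F4) now give
$$E_2\le(CN)^p(2\pi)^{-p}\int(1-\hat\kappa)|\hat Q|^{2m}\le(CN)^p(C/p)^{p/2}e^{-cN}.$$

*The error $E_3$.* By (2), (4) and Cauchy–Schwarz, $E_3$ satisfies the same bound as $E_2$.

Integrating (5) over $\mathcal B$, we obtain
$$\mathbb E\int_{\mathcal R}J\phi(S)\,d\beta\ge\mathbb E\Big[\mathbf 1_{\mathcal H}\int_{\mathcal B}J\psi(S)\,d\beta\Big]-\Lambda e^{-c\epsilon^2N}. \tag{6}$$

**Step 4: The signed count.** Let $\mathcal E=\{\sup_{\mathcal B}\|G_N\|\le\mu\rho/2\}$. Note that $G_N(\beta^\star)=V_N(\beta^\star)$ and $\eta\le\mu\rho/4$. Lemma C.2 and the second bound of Lemma C.1, with $q=cN$, give $\mathbb P(\mathcal H\setminus\mathcal E)\le Ce^{-cN}$. By (2), (4) and Cauchy–Schwarz, the event $\mathcal H\setminus\mathcal E$ contributes at most $\Lambda e^{-cN}$ in absolute value to the right side of (6).

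Put $R=N\mu\rho/2$, so that $R\geq cN$. On $\mathcal E$, we have $\langle S(\beta)-s,\beta-\beta^\star\rangle>0$ whenever $\beta\in\partial\mathcal B$ and $\|s\|<R$. Thus $\deg(S,\mathcal B,s)=1$ for these $s$, and (F3) gives
$$\int_{\mathcal B}J\psi(S)\,d\beta\ge\int\psi-\int_{\|s\|\ge R}|\psi|-\sup_{\|s\|\ge R}|\psi(s)|\int_{\mathcal B}|J|\,d\beta .$$
By (4), $|\psi(s)|\le(C/p)^{p/2}e^{-cN}e^{-\|s\|^2/(16N)}$ for $\|s\|\ge R$. Hence each of the last two terms has expectation at most $\Lambda e^{-cN}$. Together with (3) and (6), this proves
$$\mathbb P(0\in S(\mathcal R))\ge1-\tau_N-(CN/p)^pe^{-c\epsilon^2N}.$$
When $N/p\ge C\epsilon^{-2}\log(2/\epsilon)$, the last term is at most $e^{-c\epsilon^2N/2}$. ∎

## D Proofs for Section 4

We verify Assumption 5.1 on a small ball and then treat the parameters outside it.

We use three elementary estimates. First, for a unit vector $e\in\mathbb R^d$, a Borel set $H\subseteq\mathbb R$ and $\ell>0$,
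$$\mathbb P(e^\top x\in H)\le\omega(\ell)+|H|/\ell. \tag{7}$$
This follows by comparing $e^\top x$ with its sum with an independent uniform variable on $[0,\ell]$.

Second, write $[a]=\operatorname{dist}(a,2\pi\mathbb Z)$. Counting periods gives, for $\lambda\ne0$, $\vartheta\in\mathbb R$ and $0<\delta<1$,
$$\big|\{u\in[-T,T]:[\lambda u-\vartheta]\le\delta\}\big|\le\delta\,(T+4/|\lambda|). \tag{8}$$

Third, for a real random variable $W$,
$$\inf_\vartheta\mathbb P([W-\vartheta]>\delta)\ge a\quad\Longrightarrow\quad|\mathbb Ee^{iW}|\le1-a(1-\cos\delta). \tag{9}$$

Below, $z=\tilde x^\top\beta$ and $f_\ell(z)=(f(z+\ell)-f(z))/\ell$.

**Lemma D.1 (The population field).** *There are positive constants $\rho\le1/(2K)$, $\ell_0$ and $c_1$ such that the following hold on $\mathcal B=B(\beta^\star,\rho)$. The Jacobian $\nabla V$ is continuous and satisfies $\nabla V\succeq\frac34\mu I$. Moreover, $\mathbb P(f_\ell(z)\ge c_1)\ge c_1$ for all $0<\ell\le\ell_0$.*

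*Proof.* Let $\|\beta-\beta^\star\|\le1/(2K)$. Then $\|b\|\ge1/(2K)$, so $z$ has a density. Dominated convergence gives $\nabla V(\beta)=\mathbb E[f'(z)\tilde x\tilde x^\top]$. We compare this matrix with $\Gamma_\ell(\beta)=\mathbb E[f_\ell(z)\tilde x\tilde x^\top]$.

Fix a unit vector $v$ and put $a=v^\top\tilde x$. The function $f'(z)\min\{a^2,T^2\}$ is bounded by $KT^2$. It depends only on the projection of $x$ onto a subspace of dimension at most two that contains $b$. For $0\le s\le\ell$, shifting $x$ by $sb/\|b\|^2$ changes $z$ by $s$ and changes $a$ by at most $2K\ell$. By Assumption 4.1(iii),
$$\big|\mathbb E[(f'(z+s)-f'(z))\min\{a^2,T^2\}]\big|\le KT^2\omega(2K\ell)+CT\ell .$$
Removing the truncation costs at most $C/T^2$. Averaging over $s$ gives
$$\|\nabla V(\beta)-\Gamma_\ell(\beta)\|\le C\inf_{T\geq1}\big(T^2\omega(2K\ell)+T\ell+T^{-2}\big),$$
which tends to zero with $\ell$, uniformly in $\beta$.

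The function $f_\ell$ is $(2K/\ell)$-Lipschitz, so $\Gamma_\ell$ is $(C/\ell)$-Lipschitz. Hence $\nabla V$ has a modulus of continuity that depends only on $(K,\omega)$. Condition (PM) gives $\nabla V(\beta^\star)\succeq\mu I$. This proves the first claim for a suitable $\rho$.

Choose $\ell_0$ so that $\Gamma_\ell\succeq I/(2K)$ on $\mathcal B$ for $\ell\le\ell_0$. For any $c_1>0$,
$$\frac1{2K}\le\mathbb E[f_\ell(z)a^2]\le Cc_1+C\,\mathbb P(f_\ell(z)\ge c_1)^{1/2}.$$
Taking $c_1$ small proves the second claim. ∎

**Lemma D.2 (Three observations smooth the field).** *Assumption 5.1(iv) holds on $\mathcal B$ with $k=3$, after $K$ is replaced by a larger constant depending only on $(K,\omega)$.*

*Proof.* Fix $\beta\in\mathcal B$ and put $r=f(z)-y$, so that $\mathbb Er^2\le C$. We prove two claims.

*Claim 1.* There is an event $\mathcal G'$, determined by the first two observations, with $\mathbb P(\mathcal G')\ge c$. On it $|\xi_i|,|r_i|\le C$ for $i=1,2$, and for every Borel $H\subseteq\mathbb R^{d+1}$,
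$$\mathbb P\big(\mathcal G',\ r_1(1,x^1)+r_2(1,x^2)\in H\big)\le C^d|H|. \tag{10}$$

*Claim 2.* For $\|t\|\ge1$, we have $|\mathbb Ee^{ir\langle t,\tilde x\rangle}|\le1-c$.

The claims imply the lemma with $\mathcal G_\beta=\mathcal G'\cap\{|\xi_3|\le M'\}$ for a large constant $M'$. Indeed, Claim 1 gives the density bound. Without an intercept, we first integrate out the bounded coordinate $r_1+r_2$. Conditioning on $|\xi_3|\le M'$ changes the characteristic function in Claim 2 by at most $2\mathbb P(|\xi|>M')$. The third observation therefore gives the Fourier bound.

Write $t=(t_0,t')$, with $t_0=0$ if there is no intercept.

**Continuous response.** Let $\mathcal G'$ be the event that $|r_1|\ge1/M$, $\nu(x^1)\le M^d$, and $|r_i|,|\xi_i|\le M$ for $i=1,2$. It has probability at least $1/2$ for a large constant $M$. The map $(r,x)\mapsto(r,rx)$ is injective for $r\ne0$ and has Jacobian $|r|^d$. Conditioning on the second observation gives (10) with constant $KM^{2d}$.

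For Claim 2, we first note that $\mathbb P(|\langle t,\tilde x\rangle|\ge c)\ge1/2$ for $\|t\|\ge1$. If $\|t'\|$ is below a small constant, then $|t_0|\ge1/2$ and Chebyshev's inequality applies. Otherwise we use (7).

Choose $T$ with $\mathbb P(|r|>T)\le1/8$. Given $x$ with $|\langle t,\tilde x\rangle|\ge c$, the density bound and (8) show that
$$\mathbb P\big(|r|\le T,\ [r\langle t,\tilde x\rangle-\vartheta]\le\delta\ \big|\ x\big)\le C\delta.$$
Claim 2 follows from (9) with a small $\delta$.

**Discrete response.** Put $e=b/\|b\|$ and write $x=se+w$ with $w\perp e$. Let $\nu_e(s)=\int\nu(se+w)\,dw$ be the density of $s$, and let $F(s)=f(\beta_0+\|b\|s)$.

*Step 1: An interval on which the link rises.* Choose $T$ with $\mathbb P(|s|>T)\le c_1/4$. Put $c_2=c_1/(2K)$ and $c_3=c_1/(16T)$. Define two plane curves and their sum by
$$\gamma_j(s)=(F(s)-j)(1,s)\quad(j=0,1),\qquad\Phi(s_1,s_2)=\gamma_0(s_1)+\gamma_1(s_2).$$
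Let $L_1\le C$ be a Lipschitz bound for $\Phi$ on $[-T-1,T+1]^2$, uniform in $\beta$, and put $\theta=c_2/(8L_1^2)$. Fix a constant $\ell\le1$ so small that
$$(K+1)\ell\le\ell_0,\qquad K(K+1)\ell\le1/4,\qquad 2\omega(\ell)/\theta\le c_1/4.$$

Draw $s_0$ from $\nu_e$. By Lemma D.1, we have $F(s_0+\ell)-F(s_0)\ge c_2\ell$ with probability at least $c_1$. Each of the following events has probability at most $c_1/4$:

- $|s_0|>T$;
- $|s_0|\le T$ and $\nu_e(s_0)<2c_3$;
- $\int_0^\ell|\nu_e(s_0+h)-\nu_e(s_0)|\,dh>\theta\ell\,\nu_e(s_0)/2$.

For the last event, use Markov's inequality and Assumption 4.1(iii). We may therefore fix $s_0$ with $F(s_0+\ell)-F(s_0)\ge c_2\ell$ for which none of these events occurs.

Put $I=[s_0,s_0+\ell]$ and $I'=I\cap\{\nu_e\ge c_3\}$. Then $|I\setminus I'|\le\theta\ell$. Also, $F$ varies by at most $1/4$ on $I$, so one of $|F|$ and $|F-1|$ is at least $1/4$ throughout $I$.

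*Step 2: The sum of the two curves has large area.* Let $a_j=\gamma_j(s_0+\ell)-\gamma_j(s_0)$. Then $a_0-a_1=(0,\ell)$, and the first coordinate of $a_0$ is at least $c_2\ell$. Hence $|\det(a_0,a_1)|\ge c_2\ell^2$.

Identify opposite sides of $I^2$. The map $\Phi$ induces a continuous map from this torus to $\mathbb R^2/(\mathbb Za_0+\mathbb Za_1)$. Deforming each curve linearly to its chord gives a homotopy to a homeomorphism. The induced map thus has degree $\pm1$ and is onto. Consequently $|\Phi(I^2)|\ge c_2\ell^2$.

By the area formula, the image of $I^2\setminus(I')^2$ has measure at most $2L_1^2\theta\ell^2=c_2\ell^2/4$. The same bound holds for the image of the set where $|\det\nabla\Phi|<c_2/4$. The rest of $I^2$ therefore has an image of measure at least $c_2\ell^2/2$.

By (F3), this remaining set is a countable union of Borel sets on which $\Phi$ is injective. From each of them, delete the points whose image is covered by an earlier set. We obtain a Borel set $A\subseteq(I')^2$ on which $\Phi$ is injective and $|\det\nabla\Phi|\ge c_2/4$, with $|\Phi(A)|\ge c_2\ell^2/2$. It follows that
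$$\mathbb P((s_1,s_2)\in A)\ge c_3^2|A|\ge c_3^2\,|\Phi(A)|/L_1^2\ge c .$$

*Step 3: Claim 1.* Let $\mathcal G'$ be the event that $(s_1,s_2)\in A$, $y^1=0$, $y^2=1$, and
$$\nu(x^i)\le M^d,\qquad\nu_e(s_i)\le M,\qquad|z_i^\star|\le M,\qquad\alpha(x^i)\ge1/M\qquad(i=1,2).$$
Each displayed condition fails with probability tending uniformly to zero as $M\to\infty$. For the second, use $|\{\nu_e>M\}|\le1/M$ and (7). Thus $\mathbb P(\mathcal G')\ge c/M^2$ for a large constant $M$, and $\xi_i,r_i$ are bounded on $\mathcal G'$.

In orthonormal coordinates, the vector in (10) equals $(\Phi(s_1,s_2),\,r_1w_1+r_2w_2)$, where $r_1=F(s_1)$ and $r_2=F(s_2)-1$. Suppose that $|F|\ge1/4$ on $I$. The other case is identical with $w_1$ and $w_2$ exchanged.

Let $H_u\subseteq e^\perp$ be the section of $H$ at $u\in\mathbb R^2$. Integrating over $w_1$ and then over $w_2$ bounds the left side of (10) by
$$M^{d+1}4^{d-1}\int_A|H_{\Phi(s_1,s_2)}|\,ds_1ds_2\le M^{d+1}4^{d-1}\frac4{c_2}|H|.$$
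This proves Claim 1. The second coordinate of $\Phi$ is bounded, so the same change of variables gives the dimension-free bound
$$\mathbb P(\mathcal G',\ r_1+r_2\in H)\le M^2\int_A\mathbf 1_H(\Phi_1)\le C|H|,\qquad H\subseteq\mathbb R. \tag{11}$$

*Step 4: Claim 2.* Apply (8), (9) and (11) to $t_0(r_1+r_2)$. This gives $|\mathbb Ee^{it_0r}|^2\le1-c$ for $|t_0|\ge1/2$. Also,
$$|\mathbb Ee^{ir\langle t,\tilde x\rangle}-\mathbb Ee^{it_0r}|\le\mathbb E|r\langle t',x\rangle|\le C\|t'\|.$$
Claim 2 follows when $\|t'\|\le\lambda_0$, for a small constant $\lambda_0\le1/2$.

Now let $\|t'\|>\lambda_0$. By (7), (8) and Assumption 4.1, there is a constant $\delta$ such that $[\langle t,\tilde x\rangle]>\delta$ and $\alpha(x)\ge\delta$ hold together with probability at least $1/2$. The atoms of $y$ at $0$ and $1$ give
$$\big|\mathbb E[e^{ir\langle t,\tilde x\rangle}\mid x]\big|\le1-\alpha(x)\big(2-|1+e^{i\langle t,\tilde x\rangle}|\big).$$
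Taking expectations completes the proof. ∎

**Lemma D.3 (Distant parameters).** *Let $G_N=V_N-V$ and $N\ge Cp$. With probability at least $1-Ce^{-cN}$, we have $\|\hat\Sigma_N\|\le C$ and*
$$|\langle G_N(\beta^\star+u)-G_N(\beta^\star),u\rangle|\le\frac{\|u\|^2}{4K}\qquad\text{for all }\|u\|\ge\rho .$$

*Proof.* The bound on $\hat\Sigma_N$ is (F1). Write $u=\lambda v$ with $\|v\|=1$ and $\lambda\ge\rho$. Put $a=v^\top\tilde x$ and $h_\lambda(z,a)=(f(z+\lambda a)-f(z))/\lambda$. With $\mathbb E_N$ denoting the sample average, we must bound
$$\Delta(\lambda,v)=(\mathbb E_N-\mathbb E)[h_\lambda(z^\star,a)\,a].$$

The functions $h_\lambda$ satisfy $|h_\lambda|\le K|a|$. They are $K$-Lipschitz in $a$ and $(2K/\rho)$-Lipschitz in $z$. On $[-T,T]^2$, the family therefore has an $\eta$-net in the uniform norm whose size depends only on $K,\rho,T,\eta$. If $h_{\lambda'}$ is a net point for $h_\lambda$, then
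$$|(h_\lambda-h_{\lambda'})(z^\star,a)\,a|\le Y_v:=\eta|a|+2Ka^2\mathbf 1\{\max(|z^\star|,|a|)>T\}.$$

Given $\delta>0$, choose $\eta$ and $T$ so that $\mathbb EY_v\le\delta$ for all $v$. All these variables have bounded $\psi_1$ norm. By Bernstein's inequality, except with probability $C(3/\delta)^pe^{-c\delta^2N}$, we have
$$|\Delta(\lambda',v)|\le\delta,\qquad|(\mathbb E_N-\mathbb E)Y_v|\le\delta$$
for all net points $\lambda'$ and all $v$ in a $\delta$-net of the sphere. Hence $|\Delta(\lambda,v)|\le4\delta$ for these $v$ and all $\lambda\ge\rho$.

When $\|\hat\Sigma_N\|\le C$, the map $v\mapsto\Delta(\lambda,v)$ is Lipschitz on the sphere, with a constant independent of $\lambda$ and $\delta$. Taking $\delta$ small proves the lemma. ∎

### Proof of Theorem 4.3

We check Assumption 5.1 on $\mathcal B$, with modulus $3\mu/4$ and a larger constant. Lemma D.1 gives (i), and Lemma D.2 gives (iv). Conditions (ii) and (iii) hold because $\nabla V_Z(\beta)=f'(z)\tilde x\tilde x^\top$ and $V_Z(\beta^\star)=\xi\tilde x$.

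Apply Theorem 5.2 with $\epsilon=1/(4K)\le\mu/4$. It gives a zero $\hat\beta_N\in\mathcal B$ that satisfies (EM) on $\mathcal B$. Taking $\beta=\beta^\star$ in (EM) yields
$$\|\hat\beta_N-\beta^\star\|\le2\|V_N(\beta^\star)\|/\mu. \tag{12}$$
We also work on the event of Lemma D.3, where $V_N$ is $L$-Lipschitz with $L=CK$. By Lemma C.2 and (12), we may further assume that $\|\hat\beta_N-\beta^\star\|\le\delta\rho$, for a constant $\delta\le1$ chosen below. Together, these events have the stated probability.

Let $\beta\in\Theta\setminus\mathcal B$ and $u=\beta-\beta^\star$. By (PM) and Lemma D.3,
$$\langle V_N(\beta)-V_N(\beta^\star),u\rangle\ge\tfrac34\mu\|u\|^2.$$
Since $V_N(\hat\beta_N)=0$ and $\|u\|\ge\rho$, we have $\|V_N(\beta^\star)\|\le L\delta\|u\|$ and $\|V_N(\beta)\|\le2L\|u\|$. Therefore, for $\delta$ small enough,
$$\langle V_N(\beta),\beta-\hat\beta_N\rangle\ge\big(\tfrac34\mu-3L\delta\big)\|u\|^2\ge\tfrac\mu2(1+\delta)^2\|u\|^2\ge\tfrac\mu2\|\beta-\hat\beta_N\|^2 .$$
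This proves (EM) on $\Theta$, and uniqueness follows. ∎

### Proof of Corollary 4.4

(a) The error bound is (12), and $\mathbb E\|V_N(\beta^\star)\|^2=\mathbb E[\xi^2\|\tilde x\|^2]/N\le Cp/N$. For the iteration we argue as in [23]. With step $\eta$, condition (EM) and the Lipschitz bound give
$$\|\beta^{t+1}-\hat\beta_N\|^2\le(1-\eta\mu+\eta^2L^2)\|\beta^t-\hat\beta_N\|^2.$$
Set $\eta=\mu/(2L^2)$.

(b) By (a), $\hat\beta_N\to\beta^\star$ in probability. Fix a small $\epsilon>0$. By (1), with probability tending to one, the $j$-th column is within $\epsilon$ of
$$\big(V(\hat\beta_N+h_Ne_j)-V(\hat\beta_N)\big)/h_N.$$
This quotient converges in probability to $\nabla V(\beta^\star)e_j$, because $\nabla V$ is continuous on $\mathcal B$ by Lemma D.1. ∎
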